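# JAMES-TYPE MINIMAX THEOREMS FOR UNIFORMLY UPWARD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compactness is replaced by the existence of best replies in upward-downward and mixed minimax theorems. The function is assumed bounded and uniformly upward on a complete strategy space, and the other space is assumed separable. For bounded functions that are both uniformly upward and uniformly downward in each variable, with one strategy space compact, a nonlinear form of James' weak compactness theorem is proved without separability.

## 1. Introduction

Throughout, $X$ and $Y$ are nonempty sets and $f:X\times Y\to\mathbf R$ is a bounded function. We study the equality

$$\inf_Y\sup_X f(x,y)=\sup_X\inf_Y f(x,y).\tag{$*$}$$

We use three nonlinear substitutes for concavity and convexity, labelled as in Lin and Cheng [11].

(S$_*$) $X$ is an interval space [19], that is, a topological space in which a connected set $[x_1,x_2]=[x_2,x_1]$ containing $x_1$ and $x_2$ is assigned to each pair of points. Moreover, $f(x,\cdot)\ge\min\{f(x_1,\cdot),f(x_2,\cdot)\}$ for $x\in[x_1,x_2]$.

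(D) $f$ is *downward* on $X$ [18]. That is, each $\varepsilon>0$ admits a $\delta>0$ with the following property: given $x_1,x_2$, some $x_0$ satisfies $f(x_0,y)\ge\min\{f(x_1,y),f(x_2,y)\}$ for all $y$, with an excess of at least $\delta$ whenever $|f(x_1,y)-f(x_2,y)|\ge\varepsilon$.

(U) $f$ is *upward* on $Y$, meaning that $-f$ is downward on $Y$.

Simons [18] derived $(*)$ from (D) and (U) when $X$ is compact and $f$ is usc (upper semicontinuous) in $x$. In [17] he combined (U) with connectedness. Lin and Cheng [11] treated the remaining combinations of such conditions, and required compactness only of level sets $\{x:f(x,y)\ge r\}$. If these level sets are all compact, then:

(BR) Every $y\in Y$ has a *best reply*, that is, $f(\cdot,y)$ attains its supremum on $X$.

We ask whether (BR), which mentions no topology, can replace compactness.

For bilinear functions this question leads to James' theorem [9]: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it. Simons put this theorem in minimax form in [16] and isolated the inequality behind it in [15]. The separable case was developed by Rodé [13] and Godefroy [7]. Simons' inequality was extended to functions convex in $y$ by Deville and Finet [3] and by Kivisoo and Oja [10]. Its relation to noncompact minimax theorems under generalized convexity is studied by Bachir [1]. These results rest on linear combinations of payoffs. That tool is not available here, since a sum of upward functions need not be upward.

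In this paper we show that linearity can be dispensed with, provided that the point in (U) is chosen independently of $\varepsilon$. We then call $f$ *uniformly upward*.

Theorem 1 is Simons' inequality for a uniformly upward function on a complete space $Y$, in the sense defined in Section 2. Theorem 2 deduces $(*)$ from (BR) for such a function, under a separability assumption. On $X$ it requires (D), or (S$_*$) with semicontinuity on intervals.

Theorems 3 and 4 need no separability, but they assume that $f$ is both uniformly upward and uniformly downward in each variable. Theorem 3, in which $Y$ is compact, contains James' theorem for arbitrary real Banach spaces. Theorem 4 shows that, on complete spaces, compactness is necessary and sufficient for $f$ and $-f$ to satisfy $(*)$ on all closed convex subgames.

Our results do not contain those of [11], which need neither completeness nor a single choice for all $\varepsilon$. The closing examples show that neither assumption can be omitted here.

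## 2. Preliminaries

**Definition.** An *operation* on $Y$ is any map $(p,q)\mapsto p\circ q$ from $Y\times Y$ to $Y$. No continuity or algebraic law is assumed. A subset is *convex* if it is closed under the operation.

The function $f$ is *uniformly upward* on $Y$ if $Y$ is equipped with an operation such that, for all $x,p,q$,

$$f(x,p\circ q)\le\max\{f(x,p),f(x,q)\},\tag{1}$$

and if for each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that, for all $x,p,q$,

$$|f(x,p)-f(x,q)|\ge\varepsilon\ \Longrightarrow\ f(x,p\circ q)\le\max\{f(x,p),f(x,q)\}-\delta(\varepsilon).\tag{2}$$

It is *uniformly downward* if $-f$ is uniformly upward. It is *two-sided* if it is both, for the same operation. The same terms are used for the variable $x$.

For example, $f$ is uniformly upward if, for a fixed $t\in(0,1)$,

$$f(x,p\circ q)\le t\max\{f(x,p),f(x,q)\}+(1-t)\min\{f(x,p),f(x,q)\}.\tag{3}$$

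Conditions of this kind were used by Geraghty and Lin [6]. Fan's convexlike functions [4] satisfy (3) with $t=1/2$.

We use the pseudometrics

$$d_X(x,x')=\sup_{y}|f(x,y)-f(x',y)|,\qquad d_Y(y,y')=\sup_{x}|f(x,y)-f(x,y')|.$$

The *pointwise topologies* of $X$ and $Y$ are the coarsest ones in which $f$ is separately continuous. Compact spaces need not be Hausdorff. We write $T_p(q)=p\circ q$, and $T_p^N$ for the $N$-th iterate of $T_p$.

**Definition.** Let $f$ be uniformly upward on $Y$. A *gauge* is a function $\rho:Y\times Y\to[0,\infty)$ such that

(G1) $\rho(z,p\circ q)\le\max\{\rho(z,p),\rho(z,q)\}$ for all $z,p,q$;

(G2) $\sup_{p,q}\rho(p,T_p^Nq)\to0$ as $N\to\infty$.

We call $Y$ *$f$-complete* if some gauge also satisfies

(G3) whenever $\rho(p_j,p_k)\le2^{-j}$ for all $1\le j<k$, there is $y\in Y$ with $\rho(p_j,y)\le2^{-j}$ for all $j$ and $f(\cdot,y)\le\limsup_k f(\cdot,p_k)$.

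**Lemma 1.** *Let $f$ be uniformly upward on $Y$. Each of the following conditions makes $Y$ $f$-complete.*

(a) *$Y$ is a bounded closed convex subset of a Banach space, $p\circ q=(p+q)/2$, and each $f(x,\cdot)$ is lsc (lower semicontinuous).*

(b) *Whenever $f(\cdot,p_k)\le f(\cdot,p_j)+2^{-j}$ for all $j<k$, some $y\in Y$ satisfies $f(\cdot,y)\le\lim_k f(\cdot,p_k)$.*

(c) *$f$ is two-sided on $Y$, and $Y$ is $d_Y$-complete.*

*If $f$ is two-sided on $Y$, then $d_Y$ is a gauge, whether or not it is complete.*

*Proof.* In (a), take the norm distance.

In (b), the limit exists because the sequence decreases up to errors that tend to zero. Take $\rho(p,q)=\sup_x\max\{f(x,q)-f(x,p),0\}$. Then (G1) follows from (1), and (G3) follows from the hypothesis. For (G2), fix $\eta>0$ and put $e_i=f(x,T_p^iq)-f(x,p)$. We have $e_{i+1}\le\max\{e_i,0\}$, and $e_{i+1}\le e_i-\delta(\eta)$ if $e_i\ge\eta$. Hence $e_N<\eta$ as soon as $N\delta(\eta)>2\sup|f|$.

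If $f$ is two-sided, this reasoning applies to both $f$ and $-f$, and shows that $d_Y$ is a gauge. This gives (c). $\square$

The next lemma is the finite part of the theorems in [11, 17, 18], and its proof uses their ideas. We include the proof because no compactness is available.

**Lemma 2.** *Let $f$ be uniformly upward on $Y$. Suppose that* (D) *holds, or that* (S$_*$) *holds and each $f(\cdot,y)$ is usc on every interval. Then, for every nonempty finite $A\subset X$,*

$$\inf_Y\max_A f\le\sup_X\inf_Y f.$$

*Proof.* We use induction on the size of $A$, the case of one point being trivial. Fix distinct $x_1,x_2\in A$, and choose $r\in\mathbf R$ and $\varepsilon>0$ with $r+2\varepsilon<\inf_Y\max_Af$. The set

$$Y'=\{y:f(a,y)\le r\text{ for all }a\in A\setminus\{x_1,x_2\}\}$$

is convex, and $\max\{f(x_1,\cdot),f(x_2,\cdot)\}>r+2\varepsilon$ on $Y'$. It suffices to find $x$ with $f(x,\cdot)\ge r$ on $Y'$. Indeed, we may then replace $x_1,x_2$ by $x$, and the induction hypothesis gives $r\le\sup_X\inf_Yf$.

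Suppose instead that $h(x)=\inf_{Y'}f(x,\cdot)<r$ for all $x$. Put

$$L(x)=\{y\in Y':f(x,y)<r+\varepsilon\},\qquad W=\{x:f(x,\cdot)\ge\min\{f(x_1,\cdot),f(x_2,\cdot)\}\}.$$

Each $L(x)$ is nonempty and convex. The sets $L(x_1)$ and $L(x_2)$ are disjoint, and their union contains $L(x)$ for every $x\in W$.

We claim that no such $L(x)$ meets both. Otherwise take $y_i\in L(x)\cap L(x_i)$ and put $y_0=y_1\circ y_2\in L(x)$. By (2),

$$f(x_2,y_0)\le f(x_2,y_1)-\delta(\varepsilon),\qquad f(x_1,y_0)\le f(x_1,y_2)-\delta(\varepsilon).$$

The point $y_0$ can replace one of $y_1,y_2$, and this lowers $f(x_2,y_1)+f(x_1,y_2)$ by at least $\delta(\varepsilon)$. Repeating the step contradicts boundedness.

Thus $W$ is the disjoint union of the sets $W_i=\{x\in W:L(x)\cap L(x_i)\ne\emptyset\}$, $i=1,2$, and $x_i\in W_i$. Under (S$_*$), these sets split $[x_1,x_2]$ into two nonempty relatively open parts, which is impossible.

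Under (D), let $\delta$ correspond to $\varepsilon$. Take $u_i\in W_i$, and let $u\in W$ be the point given by (D) for $u_1,u_2$. Say $u\in W_1$. If $y\in Y'$ and $f(u,y)<r$, then $y\in L(x_1)$, so $f(u_2,y)\ge r+\varepsilon$. Therefore $f(u_1,y)<r$, and $f(u,y)\ge f(u_1,y)+\delta$. It follows that $h(u)\ge h(u_1)+\delta$. So $h(u_1)+h(u_2)$ can be raised by $\delta$ indefinitely, again contradicting boundedness. $\square$

The following construction is our main tool. Successive choices of near-minimizers go back to James, Pryce and Simons [9, 12, 15]. They sum these choices in a series. We use them instead to shrink a convex set while preserving a gap between two values.

**Lemma 3.** *Let $f$ be uniformly upward on $Y$, let $\rho$ be a gauge, and put $F(y)=\sup_Xf(\cdot,y)$. Let $(y_n)$ be a sequence in $Y$, let $\alpha_0<\inf_YF$, and put*

$$X_k=\{x:f(x,y_n)\le\alpha_0\text{ for all }n\ge k\}.$$

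*Then there are $p_k\in Y$ and $\alpha_k\in\mathbf R$, $k\ge1$, such that the sets*

$$D_k=\{y:\rho(p_j,y)\le2^{-j}\text{ and }f(\cdot,y)\le\alpha_j\text{ on }X_j,\text{ for }1\le j<k\}$$

*satisfy*

$$p_k\in D_k\qquad\text{and}\qquad\alpha_k<\inf_{D_k}F.\tag{4}$$

*Proof.* For $\gamma>0$ put $\gamma'=\frac12\min\{\gamma,\delta(\gamma/2)\}$. For any real $c$,

$$f(x,p)\le c+\gamma',\quad f(x,q)\le c-\gamma\quad\Longrightarrow\quad f(x,p\circ q)\le c-\gamma'.$$

This follows from (1) if $f(x,p)\le c-\gamma/2$, and from (2) otherwise. Apply it $N$ times, with the decreasing numbers $\gamma,\gamma',\gamma'',\dots$. We obtain $\kappa=\kappa(\gamma,N)>0$ such that

$$f(x,p)\le c+\kappa,\quad f(x,q)\le c-\gamma\quad\Longrightarrow\quad f(x,T_p^Nq)\le c-\kappa.\tag{5}$$

The sets $X_n$ increase with $n$. Each $D_k$ is convex, by (1) and (G1). Write $c_k=\inf_{D_k}F$. We maintain the following property.

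(P$_k$) $\alpha_{k-1}<c_k$, and for every $n$ some $q\in D_k$ satisfies $f(\cdot,q)\le\alpha_{k-1}$ on $X_n$.

For $k=1$ we have $D_1=Y$, and we take $q=y_n$.

Assume (P$_k$). By (G2), choose $N$ with $\rho(p,T_p^Nq)\le2^{-k}$ for all $p,q$. Let $\kappa=\kappa(c_k-\alpha_{k-1},N)$. Choose $p_k\in D_k$ with $F(p_k)\le c_k+\kappa$, and put $\alpha_k=c_k-\kappa$. This gives (4).

Now let $n\ge k$, and take $q$ as in (P$_k$). The point $q'=T_{p_k}^Nq$ lies in $D_k$, and $\rho(p_k,q')\le2^{-k}$. By (5), $f(\cdot,q')\le\alpha_k$ on $X_n$, which contains $X_k$. Hence $q'\in D_{k+1}$. The same point serves for all smaller $n$. Finally, $c_{k+1}\ge c_k>\alpha_k$. This proves (P$_{k+1}$). $\square$

We say that $f$ has the *double limit property* if

$$\lim_k\lim_nf(x_k,y_n)=\lim_n\lim_kf(x_k,y_n)$$

whenever all these limits exist. A sequence of real functions $g_n$ is *independent* if there are $a<b$ with the following property: for any disjoint finite sets $I,J$ of indices, some point satisfies $g_n<a$ for all $n\in I$ and $g_n>b$ for all $n\in J$. We shall quote two classical results.

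(F1) (Grothendieck [8], Eberlein–Šmulian; see [5].) A bounded set $H\subset\ell^\infty(S)$ is relatively weakly compact if and only if $(h,s)\mapsto h(s)$ has the double limit property on $H\times S$. In that case, each point of the weak closure of $H$ is the weak limit of a sequence from $H$.

(F2) (Rosenthal [14], Bourgain–Fremlin–Talagrand [2].) Let $H$ be a uniformly bounded set of continuous functions on a compact metric space, containing no independent sequence. Then each function in the pointwise closure of $H$ is the pointwise limit of a sequence from $H$.

## 3. Main results

**Theorem 1.** *Let $f$ be bounded and uniformly upward on $Y$, and let $Y$ be $f$-complete. Suppose that* (BR) *holds. Then, for every sequence $(y_n)$ in $Y$,*

$$\inf_Y\sup_Xf(x,y)\le\sup_X\limsup_nf(x,y_n).\tag{6}$$

*Proof.* Suppose not, and choose $\alpha_0$ strictly between the two sides. In the notation of Lemma 3, we then have $X=\bigcup_kX_k$. By (4), $\rho(p_j,p_k)\le2^{-j}$ for $j<k$. Let $y$ be given by (G3).

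For $x\in X_j$ we have $f(x,y)\le\limsup_kf(x,p_k)\le\alpha_j$. Also $\rho(p_j,y)\le2^{-j}$. Hence $y$ lies in every $D_k$. Each $x\in X$ belongs to some $X_k$, and then

$$f(x,y)\le\alpha_k<\inf_{D_k}F\le F(y).$$

So $y$ has no best reply, contrary to (BR). $\square$

Let $\Delta$ denote the set of probability vectors in $\ell^1$, with unit vectors $e_n$. Simons' inequality [15] is the case $Y=\Delta$, $f(x,\lambda)=\sum_n\lambda_ng_n(x)$ and $y_n=e_n$.

**Theorem 2.** *Let $f$ be bounded and uniformly upward on $Y$, and let $Y$ be $f$-complete. Suppose that* (D) *holds, or that* (S$_*$) *holds and each $f(\cdot,y)$ is usc on every interval. Suppose also that one of the following conditions is satisfied:*

(a) *$X$ is $d_X$-separable;*

(b) *$Y$ is $d_Y$-separable, and no sequence $f(\cdot,y_n)$ is independent.*

*Then* (BR) *implies $(*)$.*

*Proof.* Put $v=\sup_X\inf_Yf$. By Theorem 1, it suffices to find $(y_n)$ with $\limsup_nf(x,y_n)\le v$ for every $x$.

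(a) Let $(x_i)$ be dense in $X$. By Lemma 2, there are $y_n$ with $f(x_i,y_n)\le v+1/n$ for $i\le n$. The required inequality holds at each $x_i$, and so at every $x$ by the definition of $d_X$.

(b) Let $(z_j)$ be dense in $Y$, and define $\iota(x)=(f(x,z_j))_j$. The closure $K$ of $\iota(X)$ in $\mathbf R^{\mathbf N}$ is compact and metrizable. Let $H$ be the set of coordinate functions on $K$. Since $\iota(X)$ is dense in $K$, the set $H$ contains no independent sequence.

By Lemma 2, for each finite $A\subset X$ and each $\varepsilon>0$, some member of $H$ is at most $v+\varepsilon$ on $\iota(A)$. By Tychonoff's theorem, the pointwise closure of $H$ contains a function that is at most $v$ on $\iota(X)$. Now (F2) gives the required sequence. $\square$

**Corollary 1.** *Let $f$ be bounded, uniformly upward on $Y$ and uniformly downward on $X$. Let $Y$ be $f$-complete, and let $X$ be complete in the same sense for the function $(y,x)\mapsto-f(x,y)$. Suppose that each $f(\cdot,y)$ has a maximum and each $f(x,\cdot)$ has a minimum. If $(X,d_X)$ or $(Y,d_Y)$ is separable, then $(*)$ holds.*

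*Proof.* Apply Theorem 2(a) to $f$ or to $(y,x)\mapsto-f(x,y)$. $\square$

**Corollary 2.** *Let $X$ be a convex subset of a separable normed space, and let $Y$ be a bounded closed convex subset of a Banach space. Let $f$ be bounded, quasiconcave in $x$, and Lipschitz in $x$ with a constant independent of $y$. Suppose that $f$ is lsc in $y$ and satisfies* (3) *for $p\circ q=(p+q)/2$. Then* (BR) *implies $(*)$.*

*Proof.* Use Lemma 1(a) and Theorem 2(a), with line segments as intervals. $\square$

Corollary 2 covers the ratio games $\langle x,Py\rangle/\langle x,Qy\rangle$ on $\Delta\times\Delta$, where the matrix $P$ has bounded entries and $0<l\le Q_{kn}\le L$. Here (3) holds with $t=L/(l+L)$.

We now drop separability. The first step of the next proof adapts Pryce's choice of a subsequence [12]. The last step uses the minimax theorem for $-f$ in place of a linear argument.

**Theorem 3.** *Let $f$ be bounded and two-sided on both $X$ and $Y$, and let $Y$ be compact in its pointwise topology. Suppose that*

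$$\lim_k\lim_nf(x_k,y_n)<\alpha<\lim_n\lim_kf(x_k,y_n).\tag{7}$$

*Then there are $y,z\in Y$ such that the set $\{x:f(x,z)\le\alpha\}$ is nonempty and $f(\cdot,y)$ does not attain its supremum on it.*

*Proof.* After discarding finitely many terms, we can choose $\alpha<\alpha_0<\beta$ such that

$$\lim_nf(x_k,y_n)\le\alpha\ \text{ for all }k,\qquad\lim_kf(x_k,y_n)\ge\beta\ \text{ for all }n.$$

Let $C$ be the smallest convex set containing every $y_n$. It is countable. Since $f$ is two-sided on $Y$, we have $\liminf_kf(x_k,p)\ge\beta$ for all $p\in C$.

*Step 1: a subsequence.* For infinite $I\subset\mathbf N$, put

$$U(I)=\{x:\liminf_{n\in I}f(x,y_n)\le\alpha\},\qquad V(I)=\{x:\limsup_{n\in I}f(x,y_n)\le\alpha\}.$$

List $C\times\mathbf Q$ as $(w_i,r_i)$, $i\ge1$. Define infinite sets $\mathbf N=I_0\supset I_1\supset\cdots$ as follows. If some $x\in U(I_{i-1})$ has $f(x,w_i)>r_i$, choose $I_i$ so that this $x$ belongs to $V(I_i)$. Otherwise put $I_i=I_{i-1}$.

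Take an infinite set $I$ with $I\setminus I_i$ finite for every $i$, and write $U=U(I)$, $V=V(I)$. Then $V(I_i)\subset V\subset U\subset U(I_i)$ for all $i$. Consequently,

$$\sup_Uf(\cdot,p)=\sup_Vf(\cdot,p)\qquad\text{for all }p\in C.\tag{8}$$

From now on, $(y_n)$ denotes the subsequence indexed by $I$.

*Step 2: the choice of $y$.* Define

$$G(p)=\sup_Vf(\cdot,p)\quad(p\in Y),\qquad W=\{x:f(x,p)\le G(p)\text{ for all }p\in C\}.$$

By (8), $V\subset U\subset W$. So $\sup_Wf(\cdot,p)=G(p)$ for $p\in C$. Since every $x_k$ lies in $V$, we have $G\ge\beta>\alpha_0$ on $C$.

Apply Lemma 3 to $f$ on $W\times C$, with the gauge $d_Y$. Let $y\in Y$ be a pointwise cluster point of the resulting sequence $(p_k)$. Then $d_Y(p_j,y)\le2^{-j}$ for all $j$. Hence

$$G(y)=\lim_jG(p_j)\ge\inf_{D_k}G>\alpha_k\qquad\text{for all }k.$$

Moreover, $f(x,y)\le\alpha_k$ whenever $x\in W$ and $f(x,y_n)\le\alpha_0$ for all $n\ge k$.

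Put $B=\{x\in W:f(x,y)\ge G(y)\}$. The last two facts give

$$\limsup_nf(x,y_n)\ge\alpha_0\qquad\text{for all }x\in B.\tag{9}$$

The set $B$ is convex, because $f$ is two-sided on $X$.

*Step 3: the choice of $z$.* Let

$$H=\{z\in Y:\liminf_nf(x,y_n)\le f(x,z)\le\limsup_nf(x,y_n)\text{ for all }x\in X\}.$$

This set is compact and convex, and it contains all cluster points of $(y_n)$. By (9), $\sup_Hf(x,\cdot)\ge\alpha_0$ for each $x\in B$. We claim that a single $z\in H$ satisfies

$$f(x,z)\ge\alpha_0\qquad\text{for all }x\in B.\tag{10}$$

This is trivial if $B$ is empty. Otherwise, apply Lemma 2 to $-f$ on $B\times H$. It shows that the closed sets $\{z\in H:f(x,z)\ge\alpha_0-\varepsilon\}$, for $x\in B$ and $\varepsilon>0$, have the finite intersection property. Compactness gives (10).

Let $S=\{x:f(x,z)\le\alpha\}$. Since $z\in H$, we have $V\subset S\subset U\subset W$. In particular, $S$ is nonempty. If $x$ maximized $f(\cdot,y)$ on $S$, then $f(x,y)\ge G(y)$, so $x\in B$. By (10), this would give $f(x,z)\ge\alpha_0>\alpha$, contrary to $x\in S$. $\square$

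**Corollary 3** (James [9]). *Let $K$ be a nonempty bounded closed convex subset of a real Banach space. If every continuous linear functional attains its supremum on $K$, then $K$ is weakly compact.*

*Proof.* Let $M$ bound the norm on $K$. Put $X=K\times[-2M,2M]$, let $Y$ be the dual unit ball, and let $f((c,s),y)=y(c)-s$. Use midpoints as operations.

Suppose that $K$ is not weakly compact. By (F1) and the symmetry of $Y$, (7) holds for some $x_k=(c_k,0)$, some $y_n$, and some $\alpha$ with $|\alpha|\le M$. Take $y,z$ from Theorem 3. For fixed $c$, the maximum of $y(c)-s$ subject to $z(c)-s\le\alpha$ is $(y-z)(c)+\alpha$. So $y-z$ does not attain its supremum on $K$, a contradiction. $\square$

In the next theorem, "closed" refers to $d_X$ and $d_Y$.

**Theorem 4.** *Let $f$ be bounded and two-sided on both $X$ and $Y$, and let $(X,d_X)$ and $(Y,d_Y)$ be complete. The following are equivalent.*

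(i) *Each $f(\cdot,y)$ has a maximum and a minimum on every nonempty closed convex subset of $X$.*

(ii) *Both $f$ and $-f$ satisfy $(*)$ on $X'\times Y'$, for all nonempty closed convex $X'\subset X$ and $Y'\subset Y$.*

(iii) *Both $f$ and $-f$ have saddle points on all such sets $X'\times Y'$.*

(iv) *$X$ and $Y$ are compact in their pointwise topologies.*

(v) *$f$ has the double limit property.*

*If $Y$ is compact in its pointwise topology, they are also equivalent to:*

(vi) *For all $y,z\in Y$, the set $\{(f(x,y),f(x,z)):x\in X\}$ is closed in $\mathbf R^2$.*

*Proof.* Suppose first that (v) fails. Then, for $g=f$ or $g=-f$, there are $\alpha<\beta$ and sequences with $\lim_ng(x_k,y_n)\le\alpha$ for all $k$ and $\lim_kg(x_k,y_n)\ge\beta$ for all $n$. The sets

$$X'=\{x:\limsup_ng(x,y_n)\le\alpha\},\qquad Y'=\{y:\liminf_kg(x_k,y)\ge\beta\}$$

are closed and convex, and they contain $(x_k)$ and $(y_n)$ respectively. Hence

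$$\sup_{X'}\inf_{Y'}g\le\sup_{X'}\limsup_ng(x,y_n)\le\alpha<\beta\le\inf_{Y'}\sup_{X'}g.$$

So (ii) fails. By Theorem 1, applied on $X'\times Y'$ with the gauge $d_Y$, (i) fails too. Thus each of (i) and (ii) implies (v), and clearly (iii) implies (ii).

Condition (iv) also implies (v). Indeed, both iterated limits equal $f(x,y)$, where $x$ and $y$ are cluster points of the two sequences.

Now assume (v), and let $X'\subset X$ be nonempty, closed and convex. We show that $X'$ is pointwise compact. Identify $\ell^\infty(Y)$ with $C(\Omega)$, where $\Omega$ is the Stone–Čech compactification of the discrete set $Y$. Let $\hat x\in C(\Omega)$ correspond to $f(x,\cdot)$. The set $H=\{\hat x:x\in X'\}$ is norm closed by completeness, and relatively weakly compact by (F1).

Let $u$ lie in the weak closure of $H$. By (F1), there are $x_n\in X'$ with $\hat x_n\to u$ pointwise on $\Omega$. Consider

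$$\varphi((\omega,\sigma),x)=\sigma\,(\hat x(\omega)-u(\omega)),\qquad(\omega,\sigma)\in\Omega\times\{-1,1\},\quad x\in X'.$$

Inequalities (1) and (2) in the variable $x$, for $f$ and for $-f$, extend from $Y$ to $\Omega$ by continuity, with $\delta(\varepsilon/2)$ in place of $\delta(\varepsilon)$. So $\varphi$ is uniformly upward on $X'$, and the gauge $d_X$ makes $X'$ $\varphi$-complete. Best replies exist because $\Omega$ is compact. Theorem 1 gives $\inf_{X'}\|\hat x-u\|=0$, whence $u\in H$. Thus $H$ is weakly compact, and $X'$ is pointwise compact.

By symmetry, the same holds for every nonempty closed convex $Y'\subset Y$. This proves (i) and (iv).

For (iii), let $g=\pm f$ and $v=\sup_{X'}\inf_{Y'}g$. By Lemma 2 and the compactness of $Y'$, some $y^*\in Y'$ has $g(\cdot,y^*)\le v$ on $X'$. The usc function $x\mapsto\inf_{Y'}g(x,\cdot)$ attains the value $v$ at some $x^*\in X'$. Then $(x^*,y^*)$ is a saddle point.

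Finally, (iv) implies (vi). Conversely, the sets in (vi) are compact if they are closed, and then the conclusion of Theorem 3 fails for both $f$ and $-f$. So (vi) implies (v) when $Y$ is pointwise compact. $\square$

**Remark.** Pairs cannot be replaced by single points in (vi). Let $X$ be the unit ball of $C[0,1]$, let $Y$ be the set of probability measures on $[0,1]$, and let $f(x,y)=\int x\,dy$. Each $f(\cdot,y)$ has range $[-1,1]$, but $X$ is not weakly compact.

We close with examples in which (BR) holds and $(*)$ fails. They show the role of the hypotheses in Theorem 2.

**Example 1** (the drop in (2) must be uniform). Let $X=Y=\Delta$, write $s_k=y_1+\dots+y_k$, and put

$$f(x,y)=\frac{\sum_kx_k(1+k^{-1})s_k}{\sum_kx_k\bigl(s_k+k^{-2}(1-s_k)\bigr)}.$$

Then $0\le f\le2$. Along each segment in either variable, $f$ is constant or strictly monotone. So (S$_*$) holds, and midpoints satisfy (1), strictly when the two values differ. In particular, $f$ is weakly upward in the sense of [11]. The denominator is at least $\sum_kx_kk^{-2}$, so $f$ is continuous and $X$ is $d_X$-separable.

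For fixed $y$, the numbers $f(e_k,y)$ tend to $1$ and eventually exceed $1$. Hence they have a maximum. Each $f(x,y)$ is a weighted mean of these numbers, so (BR) holds and the upper value is at least $1$. But $f(x,e_n)\to0$ for every $x$, so the lower value is $0$.

**Example 2** (the operation must not depend on $\varepsilon$). Let $Y$ be the set of finitely supported sequences in $[0,1]$. Put $u_n(y)=3-y_n$. Put $v_n(y)=1+y_n$ if $y_n>0$, and $v_n(y)=0$ otherwise. Let $X$ consist of the nonempty finite sets of these functions, and let $f(x,y)=\max_{w\in x}w(y)$. Then $X$ is countable, and taking unions gives (D).

Given $\varepsilon>0$ and $p,q\in Y$, put $y_n=\min\{p_n,q_n\}$ if $|p_n-q_n|<\varepsilon$, and $y_n=(p_n+q_n)/2$ otherwise. Each $w$ among the $u_n,v_n$ satisfies $w(y)\le\max\{w(p),w(q)\}$, with a drop of at least $\varepsilon/2$ if $|w(p)-w(q)|\ge\varepsilon$. Hence $f(x,\cdot)$ drops by at least $\varepsilon/2$ if its values at $p$ and $q$ differ by $2\varepsilon$ or more. So (U) holds.

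The completeness condition in Lemma 1(b) also holds. Indeed, the functions $v_n$ confine all supports to that of the first term, the functions $u_n$ force coordinatewise convergence, and each $v_n$ is lsc.

Every $y$ has a best reply, with payoff $3$. Yet the lower value is at most $2$: given $x$, take $y_n=1$ at the indices that occur in $x$.

**Example 3** (completeness and separability). Let $f(x,y)$ be the probability that $\xi\ge\eta$, where $\xi$ and $\eta$ are independent with distributions $x$ and $y$. First let $X=Y$ be the set of finitely supported distributions on $\mathbf N$, which is separable but not complete. Next let $X=Y$ be the set of probability vectors in $\ell^1(\omega_1)$, which is complete but not separable. In both games every strategy of either player has a best reply, while the upper and lower values are $1$ and $0$.

**Example 4** (independent sequences). Let $X$ be the set of finitely supported probability measures on $[0,1]$. Let $Y=\{y\in C[0,1]:0\le y\le1,\ \int_0^1y=1/2\}$, and let $f(x,y)=\int y\,dx$. Then $Y$ is complete and separable, and (BR) holds. The upper and lower values are $1/2$ and $0$. So the second assumption in Theorem 2(b) cannot be omitted.
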